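# On the Power and Limits of Learning Near-Isometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Papakonstantinou, Xu and Yang (ICML 2016) observed that isometries of the cube are easy to learn, and proved lower bounds for string-to-string concepts of constant distortion. We study distortion $1+\varepsilon$ in the distribution-free model, where labels may be longer than instances and use a larger alphabet. For Hamming distance on strings of length $n$ over $V$ letters, the minimax error rate with $nV^k$ queries, for $1\le k\le n/50$, is
$$\Theta\big(\min\{1,\ \varepsilon\log\min\{V,n/k\}\}\big).$$
For edit distance we prove the lower bound $\Omega(\min\{1,\varepsilon\log K\})$ against $2^{K^{1/4}}$ queries, where $K=\min\{V,n\}$. So when $V\ge n$, distortion $1+1/\ln n$ forces a constant error rate in both metrics. The lower bounds hold for randomized learners that know two experts, one of which is exactly right on each instance of the hard distribution. For Hamming distance we also determine the on-line loss rate, and how far a near-isometry into $\ell_1$ can be from an additive map.

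## 1. Introduction

When both instances and labels are strings, as in translation, a natural assumption is that the target concept roughly preserves distances. Papakonstantinou, Xu & Yang (2016), henceforth PXY, asked whether this assumption suffices for learning. They noted that an isometry of $\{0,1\}^n$ can be interpolated from its values at the origin and the $n$ unit vectors. They then gave concepts of bi-Lipschitz constant less than 5 that force error $\Omega(\sqrt{n/\log n})$ on labels of length $2n$, and concluded that a tiny distortion destroys learnability.

This leaves two gaps. The distortion in their theorem is bounded by a constant, but is not shown to be close to 1. The error is a vanishing fraction of the label length. We ask how far the two parameters can be improved together.

**Is interpolation robust?** For $x\in\{0,1\}^n$ with $|x|$ ones, let
$$f(x)=\big((1-\theta(x))\,x,\ \theta(x)\,x\big)\in\mathbb R^{2n},\qquad \theta(x)=\frac{\ln\max\{1,|x|\}}{\ln n}.\tag{1}$$
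Then $\|f(x)-f(y)\|_1=d_H(x,y)+2|x\wedge y|\,|\theta(x)-\theta(y)|$. The second term is at most $2d_H(x,y)/\ln n$, because $a\ln(b/a)\le b-a$. So $f$ has distortion at most $1+2/\ln n$. It agrees with the isometry $x\mapsto(x,0)$ at the origin and the unit vectors, but is at distance $2n$ from it at the all-ones vector.

This defeats one learner. We show that interpolating around a *random* string repairs it over a binary alphabet. Over a large vocabulary, exponentially many such "spirals" fit into a single concept, and no repair is possible.

**Our classification setting.** Instances are strings of length $n$ over $V$ letters. A concept multiplies every distance by a factor between $\lambda$ and $(1+\varepsilon)\lambda$, for some scale $\lambda$. The *error rate* is the expected loss divided by $\lambda n$. In our lower bounds labels have length exactly $\lambda n$, so this is the usual word error rate. The learner must succeed under every instance distribution. For Hamming distance, our results have the following message.

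> *With a polynomial-size vocabulary and polynomially many queries, the error rate can be made to vanish if and only if $\varepsilon\log\min\{V,n\}\to0$.*

**Learning with metric losses.** Gottlieb et al. (2017) give guarantees for Lipschitz regression in terms of the doubling dimension, which is large for strings. Tsir Cohen & Kontorovich (2022) prove consistency for learning maps between metric spaces. Neither work exploits distortion close to 1. At distortion exactly 1 and scale 1, Bhattacharya et al. (2025) classify the embeddings of the Hamming cube into edit space. We know of no earlier tight learning bound for near-isometric concepts.

**Stability of isometries.** A $(1+\varepsilon)$-bi-Lipschitz map from the Euclidean unit ball into $\mathbb R^n$ is within $O(\varepsilon\log n)$ of an isometry (Kalton, 2003), and the logarithm is necessary (Matoušková, 2002). The logarithmic twist in (1) follows Ribe (1979) and Kalton & Peck (1979). The dyadic estimate in Lemma 10 is standard in that theory.

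Dimension-free stability is known for nearly additive set functions (Kalton & Roberts, 1983) and for approximate homomorphisms of finite Boolean algebras (Farah, 1998). The binary case of our upper bound is a close relative of Farah's theorem. The new points are the dependence on the vocabulary and on the query budget, and the construction that makes exponentially many spirals coexist.

**Our Contribution.** We prove a lower bound and, for Hamming distance, a matching upper bound.

**Theorem 1 (informally stated).** *Some concept class of distortion $1+\varepsilon$ and some distribution force error rate $\Omega(\min\{1,\varepsilon\log K\})$, even with two experts whose optimal selector has zero error. For Hamming distance this holds with $K=\min\{V,n/k\}$ against $nV^k$ queries, $k\le n/50$. For edit distance it holds with $K=\min\{V,n\}$ against $2^{K^{1/4}}$ queries.*

**Theorem 2 (informally stated).** *For Hamming distance, a randomized non-adaptive learner without experts matches this bound on every instance.*

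For example, fix any $\varepsilon>0$ and take $V=\lceil e^{1/\varepsilon}\rceil$. In Hamming space the error rate is then at least an absolute constant, even with $2^{\Omega_\varepsilon(n)}$ queries and labels of length $O_\varepsilon(n)$.

**The Distribution and the Label Length.** PXY use the uniform distribution and maps from a space to itself. We use non-uniform distributions and longer labels, so our theorem does not formally contain theirs. In Hamming space both changes are necessary. Under product distributions the error rate is $O(\varepsilon)$ (Remark 13). Also, an injective self-map of distortion less than 2 is an isometry, since it and its inverse have integer Lipschitz constants. For edit distance we prove only lower bounds. We have not optimized constants.

## 2. Preliminaries and notation

**Metrics and Matchings.** Let $\Sigma$ be an alphabet of size $V\ge2$. The letter $d$ denotes Hamming or edit distance, the same one on instances and labels.

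A *matching* $M$ between strings $x,y$ of a common length $p$ is a set of pairs $(i,j)$ with $x_i=y_j$, increasing in both coordinates. List the offsets $j-i$ in order, add a zero at each end, and let $\operatorname{var}(M)$ be the total variation of this list. Unmatched gaps of lengths $g,g'$ between consecutive pairs cost $\max\{g,g'\}=(g+g'+|g-g'|)/2$. Hence
$$\mathsf{ed}(x,y)=\min_M\big(p-|M|+\tfrac12\operatorname{var}(M)\big).\tag{2}$$
Hamming distance is the same minimum over matchings whose offsets are all zero. In either metric, an optimal matching leaves at most $d(x,y)$ positions of each string unmatched, and its offsets are at most $d(x,y)$ in absolute value.

**Our Learning Setting.** Let $0<\varepsilon\le1$ and $\lambda>0$, and let $\Gamma$ be a finite alphabet. A *$(\lambda,\varepsilon)$-concept* is a map $\mathsf r:\Sigma^n\to\Gamma^N$ with
$$\lambda\,d(x,y)\le d(\mathsf r(x),\mathsf r(y))\le(1+\varepsilon)\lambda\,d(x,y)\quad\text{for all }x,y.$$
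A map has distortion at most $1+\varepsilon$ exactly when this holds for some $\lambda$. The error rate of a classifier $h$ under a distribution $\mathsf D$ is
$$\mathcal R(h)=\mathbb E_{x\sim\mathsf D}\,d(\mathsf r(x),h(x))/(\lambda n).$$

**Learners and Experts.** A learner is randomized and computationally unbounded. In the lower bounds it knows the concept class, the distribution and the full tables of two experts $\mathsf A_0,\mathsf A_1$. It makes $q$ adaptive queries to the target and outputs an arbitrary classifier. Such a learner can simulate $q$ random examples. As in PXY, the *optimal selector* returns the better of the two experts' labels on each instance.

## 3. Limits in learning near-isometric embeddings

Below, $c_0>0$, $C_0$ and $n_0$ are absolute constants, and $n\ge n_0$.

**Theorem 1.** *Let $V\ge2$ and $0<\varepsilon\le1$. Consider any of the following cases.*

- *(a) Hamming distance, an integer $1\le k\le n/50$, $K=\min\{V,n/k\}$ and $q\le nV^k$.*
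- *(b) Edit distance, $K=\min\{V,n\}$ and $q\le2^{K^{1/4}}$.*
- *(c) Edit distance, $K=2$ and $q\le2^{n/2-1}$.*

*There are an integer $\lambda=O(K^{1/8}/\varepsilon)$, a class of $(\lambda,\varepsilon)$-concepts $\Sigma^n\to\Gamma^{\lambda n}$ with $|\Gamma|=2\lambda V$, two experts in this class, and a distribution $\mathsf D$, with the following properties. The optimal selector has zero error for every target in the class. For every learner making $q$ queries, some target gives*
$$\mathbb E\,\mathcal R(h)\ge c_0\min\{1,\varepsilon\ln K\}.$$

**Theorem 2.** *Consider Hamming distance, an integer $1\le k\le n/2$, and $K=\min\{V,n/k\}$. There is a randomized learner with at most $nV^k$ non-adaptive queries such that, for every $(\lambda,\varepsilon)$-concept $\mathsf r:\Sigma^n\to\Gamma^N$ and every $x$,*
$$\mathbb E\,d(\mathsf r(x),h(x))\le C_0\min\{1,\varepsilon\ln K\}\cdot\lambda n.$$

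The proofs have a purely geometric consequence. Call $g$ *additive* if $g(x)=\sum_i g_i(x_i)$.

**Corollary 3.** *Let $K=\min\{V,n\}$. Suppose $f$ maps $\Sigma^n$ into a finite-dimensional $\ell_1$ space and $d_H(x,y)\le\|f(x)-f(y)\|_1\le(1+\varepsilon)d_H(x,y)$ for all $x,y$. Then some additive $g$ satisfies $\max_x\|f(x)-g(x)\|_1\le C_0n\min\{1,\varepsilon\ln K\}$. For some such $f$, this maximum is at least $c_0n\min\{1,\varepsilon\ln K\}$ for every additive $g$.*

PXY also asked about on-line learning. Here the learner makes no queries. In each round it receives an adversarial instance, predicts a label, and then sees the true label.

**Corollary 4.** *Consider Hamming distance and $K=\min\{V,n\}$. Some on-line learner has average error rate at most*
$$C_0\min\{1,\varepsilon\ln K\}+C_0N|\Gamma|\sqrt{V/T}$$
*over $T$ rounds, for every $(\lambda,\varepsilon)$-concept into $\Gamma^N$. For $T\le V^{\lfloor\sqrt n\rfloor}$, every on-line learner can be forced to have expected average error rate at least $c_0\min\{1,\varepsilon\ln K\}$, with $N$ and $|\Gamma|$ polynomial in $n,V,1/\varepsilon$.*

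We prove Theorem 1 in this section and the other statements in Section 4.

### 3.1. The Warm-Up Setting

*Proof idea:* Replace each letter by a block of $\lambda$ symbols, and hide information by marking some of them. When a letter changes, its whole block changes anyway, so its marks add nothing to the distance. Only the marks on letters that *survive* an edit contribute to the distortion.

**Definition 5.** *Let $\mathcal C\subseteq\Sigma^n$ be a set of codewords. A* marking scheme *of height $\mu$, sensitivity $\sigma$ and list size $b$ is a family of maps $t^B:\Sigma^n\to\{0,\dots,\mu\}^n$, one for each $B\subseteq\mathcal C$, with three properties.*

- *(M1) For all $x,y$ and every optimal matching $M$ between them, $\sum_{(i,j)\in M}|t_i^B(x)-t_j^B(y)|\le\sigma\mu\,d(x,y)$.*
- *(M2) For $c\in\mathcal C$ and every $i$, $t_i^B(c)$ equals $\mu$ if $c\in B$, and $0$ otherwise.*
- *(M3) For every $x$ there is a set $\Lambda(x)$ of at most $b$ codewords such that $t^B(x)$ depends on $B$ only through $B\cap\Lambda(x)$.*

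**Lemma 6.** *Suppose $\mathcal C$ has such a scheme and $|\mathcal C|\ge2bq$. Let $\lambda=\lceil\mu\max\{1,\sigma/\varepsilon\}\rceil$. Then there are concepts $\mathsf r_B$, experts and a distribution as described in Theorem 1, with this scale $\lambda$, such that for uniformly random $B$ every $q$-query learner has*
$$\mathbb E\,\mathcal R(h)\ge\frac{\mu}{4\lambda}\ge\frac18\min\{1,\varepsilon/\sigma\}.$$

*Proof.*

**Construction.** Let $\Gamma=\Sigma\times[\lambda]\times\{0,1\}$. Obtain $\mathsf r_B(x)$ by replacing each $x_i$ with the block
$$\big(x_i,\ j,\ \mathbf 1[j\le t^B_i(x)]\big),\qquad j=1,\dots,\lambda.$$
Let $\mathsf A_0=\mathsf r_\emptyset$ and $\mathsf A_1=\mathsf r_{\mathcal C}$, and let $\mathsf D$ be uniform on $\mathcal C$. By (M2), $\mathsf r_B(c)$ equals $\mathsf A_1(c)$ if $c\in B$ and $\mathsf A_0(c)$ otherwise. So the optimal selector has zero error.

**Distortion.** Follow an optimal matching of $x,y$ block by block, and correct the marks by substitutions. By (M1),
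$$d(\mathsf r_B(x),\mathsf r_B(y))\le(\lambda+\sigma\mu)\,d(x,y)\le(1+\varepsilon)\lambda\,d(x,y).$$

The lower bound $\lambda\,d(x,y)$ is immediate for Hamming distance. For edit distance, let $M$ be an optimal matching of the two labels. For each $j\in[\lambda]$, the matched symbols with middle entry $j$ give a matching $M_j$ between $x$ and $y$. Its offsets, multiplied by $\lambda$, form a subsequence of the offsets of $M$. Thus $\operatorname{var}(M_j)\le\operatorname{var}(M)/\lambda$. Summing (2) over $j$ gives
$$\lambda\,\mathsf{ed}(x,y)\le\lambda n-|M|+\tfrac12\operatorname{var}(M)=\mathsf{ed}(\mathsf r_B(x),\mathsf r_B(y)).$$

**Lower Bound for $\mathcal R(h)$.** Fix the learner's randomness. Answer each query $x$ by revealing $B\cap\Lambda(x)$, which determines the label. At most $bq\le|\mathcal C|/2$ membership bits are revealed. Given the transcript, the other bits remain independent and uniform.

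For an unrevealed $c$, the label is equally likely to be $\mathsf A_0(c)$ or $\mathsf A_1(c)$. These strings have $0$ and $\mu n$ marked symbols, so their distance is at least $\mu n$. By the triangle inequality, any prediction at $c$ has expected loss at least $\mu n/2$. Averaging over $c$ proves the lemma. ∎

The simplest scheme places a bump around each codeword in $B$.

**Lemma 7.** *Suppose distinct codewords are at distance at least $\delta n$, where $2/\delta$ is an integer. Then there is a scheme of height 1, sensitivity $2/\delta+1$ and list size 1.*

*Proof.* Mark the first $J(x)=\max\{0,\ n-(2/\delta)\,d(x,B)\}$ positions, with $J=0$ if $B$ is empty. Property (M2) is clear. Only a codeword at distance less than $\delta n/2$ from $x$ affects $J(x)$, and there is at most one. This gives (M3).

Consider the pairs $(i,j)\in M$ whose marks differ. Since $M$ is increasing, they are all marked on the same side, say in $x$. Then $J(y)-d(x,y)<i\le J(x)$. So there are at most $(2/\delta+1)\,d(x,y)$ of them. ∎

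### 3.2. What Changes with a Large Vocabulary?

Lemma 7 gives error rate $\Omega(\varepsilon)$. To gain a logarithm, we treat each codeword as a topic. We mark the letters of $x$ that belong to a topic, with a strength that is logarithmic in their number. Adding one letter to $m$ others then changes each of $m$ strengths by about $1/(m\ln L)$, where $L$ is the ratio between the largest and smallest relevant values of $m$.

Three difficulties arise. One letter may belong to many active topics, so we divide its contribution among them. One letter may be repeated very often, so we cap its weight and slowly fade its marks. Finally, the strengths must be rounded to integers in a stable way.

The *token* at position $i$ of $x$ is $(i,x_i)$ for Hamming distance and $x_i$ for edit distance. In both cases matched positions carry equal tokens. Let $S_c$ be the set of tokens of a codeword $c$.

**Lemma 8.** *Let $R\ge1$ and $L\ge3$ be integers, and let $a\ge1$ satisfy $64aL^4\le n$. Suppose that no token occurs more than $R$ times in a codeword, and that $R\,|S_c\cap S_{\tilde c}|\le a$ for distinct codewords $c,\tilde c$. Then there is a scheme of height $\mu=L^2$, sensitivity $60/\ln L$ and list size $4L$.*

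We define the marks on every token sequence of length at most $n$. Write $\langle y\rangle=\min\{1,\max\{0,y\}\}$ and $\tau=n/(2L)$.

**Construction 9.** Let $u$ be a token sequence in which token $v$ occurs $w_v$ times. Position $i$ has weight $p_i=\min\{1,RL/w_{u_i}\}$, so token $v$ has total weight $\bar w_v=\min\{w_v,RL\}$. Define the mass $m_c$, the activity $\eta_c$, the crowding $\kappa_v$ and the load $\ell_c$ by
$$m_c=\sum_{v\in S_c}\bar w_v,\qquad \eta_c=\Big\langle\frac{m_c}{\tau}-1\Big\rangle,\qquad \kappa_v=\max\Big\{1,\sum_{c:\,v\in S_c}\eta_c\Big\},\qquad \ell_c=\sum_{v\in S_c}\frac{\bar w_v}{\kappa_v}.$$
The strength of a codeword and the fading factor of a token are
$$\theta_c=\Big\langle\frac{\ln(\ell_c/(2\tau))}{\ln L}\Big\rangle,\qquad \psi_v=\Big\langle1-\frac{\ln(w_v/R)}{\ln L}\Big\rangle,$$
where $\ln0=-\infty$. The rounding offsets are
$$\zeta_i=\frac{|\{j<i:u_j=u_i\}|}{w_{u_i}},\qquad \xi_{c,i}=\frac1{m_c}\sum_{j<i,\ u_j\in S_c}p_j\quad(u_i\in S_c).$$
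Finally,
$$t_i^B(u)=\min\Big\{\lfloor\mu\psi_{u_i}+\zeta_i\rfloor,\ \sum_{c\in B:\ u_i\in S_c}\lfloor\mu\theta_c+\xi_{c,i}\rfloor\Big\}.\tag{3}$$

*Proof of Lemma 8.* All rounding offsets lie in $[0,1)$. So $0\le t_i^B\le\mu$, and a codeword with $\theta_c=0$ contributes nothing to (3).

**Few codewords are active.** Let $\Lambda=\{c:m_c>\tau\}$. The tokens shared by two codewords have total weight at most $aL$. If $\Lambda$ contained $4L$ codewords, inclusion–exclusion would give their union a weight greater than
$$4L\tau-8L^2\cdot aL\ge n,$$
which is impossible. Hence $|\Lambda|<4L$. Since $\ell_c\le m_c$, both $\eta_c$ and $\theta_c$ vanish outside $\Lambda$. This proves (M3).

If $u$ is the codeword $c$, then $m_c=n$ and every other mass is at most $a\le\tau$. Thus $\ell_c=n$ and $\theta_c=1$, while all other strengths vanish. Also $\psi_v=1$ on $S_c$. This proves (M2).

**One insertion barely changes the strengths.** Insert a token $v^*$ into a sequence of length less than $n$, and use primes for the new quantities. Each mass increases by 0 or 1, so $\Lambda\subseteq\Lambda'$ and $|\eta_c'-\eta_c|\le1/\tau$.

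Let $A$ be the set of codewords with $\theta_c>0$ or $\theta'_c>0$. For $c\in A$ we have $m_c'>2\tau$. Therefore $c\in\Lambda'$, $\eta_c'=1$ and $m_c\ge\tau$. We claim that
$$\sum_{c\in A}|\ell'_c-\ell_c|\le2.\tag{4}$$
Write
$$\ell_c'-\ell_c=\mathbf 1[v^*\in S_c]\,\frac{\bar w'_{v^*}-\bar w_{v^*}}{\kappa'_{v^*}}+\sum_{v\in S_c}\bar w_v\Big(\frac1{\kappa_v'}-\frac1{\kappa_v}\Big).$$
The first terms sum to at most 1 over $c\in A$, since $\kappa'_{v^*}$ is at least the number of $c\in A$ with $v^*\in S_c$.

For the second terms, let $\nu_v$ be the number of codewords in $\Lambda'$ that contain $v$. If $\nu_v=1$, then $\kappa_v=\kappa_v'=1$. If $\nu_v\ge2$, then
$$|1/\kappa_v'-1/\kappa_v|\le\nu_v/\tau\le2(\nu_v-1)/\tau.$$
For $c\in A$, summing the weight shared with the other members of $\Lambda'$ gives
$$\sum_{v\in S_c}\bar w_v(\nu_v-1)\le4L\cdot aL.\tag{5}$$
So the second terms contribute at most $4L\cdot8aL^2/\tau=64aL^4/n\le1$ in total. This proves (4).

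For $c\in A$, both $\ell_c$ and $\ell_c'$ count the tokens with $\nu_v=1$ in full. By (5), both are at least $m_c-4aL^2\ge m_c/2$. The mean value theorem and (4) now give
$$\sum_{c\in A}m_c\,|\theta_c'-\theta_c|\le\frac4{\ln L}.\tag{6}$$
Only the fading factor of $v^*$ can change, and
$$w_{v^*}|\psi'_{v^*}-\psi_{v^*}|\le\frac1{\ln L}.\tag{7}$$

**Rounding is stable.** Suppose numbers $\xi_i\in[0,1-1/m]$ are pairwise at least $1/m$ apart, and $|\xi_i'-\xi_i|\le2/m$. Then for all real $y,y'$,
$$\sum_i\big|\lfloor y'+\xi_i'\rfloor-\lfloor y+\xi_i\rfloor\big|\le2m|y'-y|+5.\tag{8}$$
Indeed, put $\rho=|y'-y|+2/m$. The $i$th term is at most the number of integers $z$ with $z-\xi_i\in[y-\rho,y+\rho]$. The numbers $z-\xi_i$, over all $z$ and $i$, are pairwise at least $1/m$ apart. At most $2\rho m+1$ of them lie in this interval.

Now consider the old positions. Those whose token has $w_v\ge RL$ carry no marks before or after the insertion, so we discard them. Each remaining position has $p_i=1$. For fixed $c\in A$, their offsets $\xi_{c,i}$ therefore lie in $[0,1-1/m_c]$ and are at least $1/m_c$ apart.

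The numerator of $\xi_{c,i}$ changes by at most 1. This is because the new position gains weight at most 1, while the old occurrences of $v^*$ lose total weight at most 1. The denominator increases by at most 1. Hence $|\xi'_{c,i}-\xi_{c,i}|\le2/m_c$, and (8) applies with $m=m_c$.

In the same way, (8) applies to the offsets $\zeta_i$ of the old occurrences of $v^*$, if there are any, with $m=w_{v^*}$. The other $\zeta_i$ do not change. By (3) and (6)–(8), the marks on old positions change in total by at most
$$\frac{8\mu}{\ln L}+\frac{2\mu}{\ln L}+5(|A|+1)\le\frac{10\mu}{\ln L}+20L\le\frac{30\mu}{\ln L}.$$

To pass from $x$ to $y$, delete the unmatched tokens of $x$ and then insert the unmatched tokens of $y$. This takes at most $2d(x,y)$ steps, and every matched position survives throughout. Property (M1) follows with $\sigma=60/\ln L$. ∎

### 3.3. Proof of the Impossibility Result

It remains to choose the codewords. We use the greedy (Gilbert–Varshamov) bound: if each string conflicts with at most a fraction $p$ of all strings, itself included, then some conflict-free set has size at least $1/p$. Let $K_0$ be a sufficiently large absolute constant.

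*Proof of Theorem 1.*

**Hamming distance, $K<K_0$.** A random string agrees with a fixed one in more than $3n/4$ positions with probability at most $V^{-n/23}$. For $V\le16$ this follows from Hoeffding's bound $e^{-n/8}$, and for $V\ge16$ from the bound $2^nV^{-3n/4}$. So there are at least $V^{n/23}\ge2nV^k$ codewords at mutual distance at least $n/4$. Apply Lemmas 7 and 6.

**Edit distance, $K<K_0$.** This includes case (c). Use only two letters, and put $\delta=1/32$. A binary string within distance $\delta n$ of a given one is specified by the two sets of unmatched positions and by its unmatched letters. There are at most $2^{(2H(\delta)+\delta)n}\le2^{n/2}$ choices, where $H$ is the binary entropy. So there are at least $2^{n/2}\ge2q$ codewords at mutual distance at least $\delta n$. Apply Lemmas 7 and 6.

In both cases the error rate is $\Omega(\varepsilon)$ and $\lambda=O(1/\varepsilon)$, as required for bounded $K$.

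**Hamming distance, $K\ge K_0$.** Take $R=1$ and $a=n/K^{1/4}$. A random string agrees with a fixed one in at least $a$ positions with probability at most $(en/(aV))^a\le V^{-a/2}$. So there are at least $V^{a/2}$ codewords with pairwise agreement below $a$. Since $a\ge kK^{3/4}\ge4k$ and $a\ge n^{3/4}$, their number is at least $8n^2V^k$.

**Edit distance, $K\ge K_0$.** Put $s=\lfloor\sqrt K\rfloor$ and identify $[s]\times[s]$ with a subset of $\Sigma$. The same tail bound gives at least $2^{s^{3/4}}$ words in $[s]^s$ with pairwise agreement below $s^{3/4}$. Turn each word $(b_1,\dots,b_s)$ into a codeword of length $n$ by repeating each letter $(j,b_j)$ either $\lfloor n/s\rfloor$ or $\lceil n/s\rceil$ times. Take $R=\lceil n/s\rceil$ and $a=2n/s^{1/4}$.

In the last two cases let $L=\lfloor(n/(64a))^{1/4}\rfloor$. For $K_0$ large enough, $3\le K^{1/33}\le L\le K^{1/16}$ and $|\mathcal C|\ge8Lq$. Lemma 8 gives $\sigma=O(1/\ln K)$ and $\mu\le K^{1/8}$. Lemma 6 completes the proof. ∎

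## 4. The power of near-isometry in Hamming spaces

In this section $d$ is Hamming distance. Encode a label in $\Gamma^N$ by the indicators of its (position, letter) pairs, and give each indicator weight $1/(2\lambda)$. A concept becomes a map $f=(f_\omega)_\omega$ with $\{0,1\}$-valued coordinates such that, in the weighted $\ell_1$ norm,
$$d(x,y)\le\|f(x)-f(y)\|\le(1+\varepsilon)\,d(x,y).\tag{9}$$
The lemmas below hold for any such map, with any positive weights.

Say that $y$ is *between* $x$ and $z$ if $d(x,y)+d(y,z)=d(x,z)$. In that case
$$\text{the coordinates with }f_\omega(x)=f_\omega(z)\ne f_\omega(y)\text{ have total weight at most }\tfrac\varepsilon2\,d(x,z).\tag{10}$$
Indeed, twice this weight equals $\|f(x)-f(y)\|+\|f(y)-f(z)\|-\|f(x)-f(z)\|$.

Given a base point $z$ and an instance $x$, let $z^P$ agree with $x$ on $P\subseteq[n]$ and with $z$ elsewhere. Put
$$\Delta(P)=f(z^P)-f(z),\qquad T_z(x)=f(z)+\sum_{i=1}^n\Delta(\{i\}).$$
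The map $T_z$ is additive. It is determined by $1+n(V-1)$ queries, at $z$ and its neighbors. It is a real-valued version of the interpolation formula of PXY, centered at $z$.

### 4.1. Interpolation from Blocks

**Lemma 10.** *For all $x,z$ and disjoint $P_1,\dots,P_s\subseteq[n]$,*
$$\Big\|\Delta\Big(\bigcup_jP_j\Big)-\sum_j\Delta(P_j)\Big\|\le2\varepsilon n\lceil\log_2s\rceil.$$

*Proof.* For disjoint $P,Q$, each point of the cycle $z,z^P,z^{P\cup Q},z^Q$ is between its two neighbors. For any four bits on a cycle, the absolute value of their alternating sum is at most the number of bits that differ from both neighbors. Applying (10) four times gives
$$\|\Delta(P\cup Q)-\Delta(P)-\Delta(Q)\|\le2\varepsilon|P\cup Q|.$$
Merge the sets along a balanced binary tree. Each level contributes at most $2\varepsilon n$. ∎

### 4.2. Interpolation around a Random Point

We use the theorem of Friedgut, Kalai & Naor (2002). It states that every $F:\{0,1\}^s\to\{0,1\}$ agrees with a constant, a coordinate or a negated coordinate on all but a $C_1\sum_{|S|\ge2}\widehat F(S)^2$ fraction of inputs. Here $\widehat F$ is the Fourier–Walsh transform and $C_1$ is an absolute constant.

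**Lemma 11.** *Let $Y\subseteq\Sigma^n$ be a binary subcube, meaning a product set with two letters in each of $s$ positions and one letter in the rest. For $z$ uniform in $Y$,*
$$\mathbb E_z\max_{x\in Y}\|f(x)-T_z(x)\|=O(\varepsilon s).$$

*Proof.* Identify $Y$ with $\{0,1\}^s$. Let $z^{\oplus i}$ be $z$ with bit $i$ flipped, and let $\bar z$ be the antipode of $z$.

**Average error.** We compare edges with diagonals, as in Enflo (1969). Put $e_\omega=\sum_{|S|\ge2}|S|\widehat{f_\omega}(S)^2$. Then
$$\sum_i\Pr[f_\omega(z)\ne f_\omega(z^{\oplus i})]-\Pr[f_\omega(z)\ne f_\omega(\bar z)]=4\sum_S\big(|S|-\mathbf 1[|S|\text{ odd}]\big)\widehat{f_\omega}(S)^2\ge2e_\omega.$$
By (9), the weighted sum of the left sides is at most $\varepsilon s$. So the weighted sum of the $e_\omega$ is at most $\varepsilon s/2$.

Let $f^*_\omega$ be the Friedgut–Kalai–Naor approximation to $f_\omega$, and put $U=f-f^*$. Then $\mathbb E|U_\omega|=\mathbb E\,U_\omega^2\le C_1e_\omega$. Since $U_\omega$ is integer-valued and $f^*_\omega$ has degree at most 1,
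$$\sum_i\mathbb E\,|U_\omega(z)-U_\omega(z^{\oplus i})|\le4\sum_S|S|\widehat{U_\omega}(S)^2\le4\,\mathbb E\,U_\omega^2+4e_\omega.$$
Summing over $\omega$ with weights gives
$$\mathbb E\Big[\|U(z)\|+\sum_i\|U(z)-U(z^{\oplus i})\|\Big]=O(\varepsilon s).\tag{11}$$

**Worst-case error.** We apply self-correction by majorities. Let $y$ be the bitwise majority of $y^1,y^2,y^3$. Then $y$ is between each two of them, and each $f_\omega^*$ commutes with majority. So if $U_\omega(y)\ne0$, either some $U_\omega(y^j)\ne0$, or $f_\omega(y)$ differs from two of the values $f_\omega(y^j)$. By (10),
$$\|U(y)\|\le\|U(y^1)\|+\|U(y^2)\|+\|U(y^3)\|+\tfrac32\varepsilon s.\tag{12}$$

Fix $x\in Y$. Let $G(p)$ be the mean of $\|U(y)\|$ when each bit of $y$ independently agrees with $x$ with probability $p$. We sample triples independently across positions, in two ways.

- With probability $3/4$, a uniformly chosen pair of the three bits agrees with $x$ and the third does not. Otherwise all three agree. Then (12) gives $G(1)\le3G(3/4)+\frac32\varepsilon s$.
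- With probability $3/4$, do the same. Otherwise none of the three agrees. Then (12) gives $G(3/4)\le3G(1/2)+\frac32\varepsilon s$.

By (11), $G(1/2)=O(\varepsilon s)$. Hence $\|U(x)\|=G(1)=O(\varepsilon s)$ for every $x\in Y$.

Interpolation reproduces the additive map $f^*$ exactly. Therefore
$$\|f(x)-T_z(x)\|\le\|U(x)\|+\|U(z)\|+\sum_i\|U(z)-U(z^{\oplus i})\|,$$
and (11) finishes the proof. ∎

**Lemma 12.** *For every $x\in\Sigma^n$, and $z$ uniform in $\Sigma^n$,*
$$\mathbb E_z\|f(x)-T_z(x)\|=O(\varepsilon n\ln V).$$

*Proof.* Let $P_0=\{i:z_i=x_i\}$. Assign every other position, independently and uniformly, to one of $P_1,\dots,P_{V-1}$. By Lemma 10,
$$\|f(x)-T_z(x)\|\le2\varepsilon n\lceil\log_2(V-1)\rceil+\sum_{j=1}^{V-1}\|f(z^{P_j})-T_z(z^{P_j})\|.$$

Fix $j\ge1$. For $i\in P_j$ put $b_i=z_i$. For $i\in P_0$ draw $b_i$ uniformly from $\Sigma\setminus\{x_i\}$. Let $Y$ be the binary subcube with letters $\{x_i,b_i\}$ on $P_0\cup P_j$ and the letter $z_i$ elsewhere. It contains both $z$ and $z^{P_j}$. For each letter $b\ne x_i$,
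$$\Pr[i\in P_0,\ b_i=b]=\frac1{V(V-1)}=\Pr[i\in P_j,\ b_i=b].$$
Positions are independent, so conditionally on $Y$ the point $z$ is uniform in $Y$. The expected dimension of $Y$ is $2n/V$. By Lemma 11, the $j$th term has mean $O(\varepsilon n/V)$. Summing over $j$ proves the lemma. ∎

### 4.3. Proofs of the Remaining Statements

*Proof of Theorem 2.* If $\varepsilon\ln K\ge1$, query any one string and always predict its label. The loss is at most $2\lambda n$.

Otherwise the learner forms a real vector approximating $f(x)$ and outputs the nearest encoded label. This rounding at most doubles the error. If $K=V$, it uses $T_z(x)$ for a uniform $z$, and Lemma 12 applies.

If $K=n/k$, it partitions $[n]$ into $\lceil n/k\rceil$ blocks $P_j$ of size at most $k$. It queries all strings that differ from a fixed $z$ only inside a single block, and uses $f(z)+\sum_j\Delta(P_j)$. Now Lemma 10 applies. In both cases there are at most $nV^k$ queries. ∎

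*Proof of Corollary 3.* Replace each real coordinate of $f$ by the indicators of its thresholds, weighted by the gaps between its consecutive values. This preserves distances, and the original map is recovered by an affine contraction. So we may assume that the coordinates are Boolean.

The map $g=\mathbb E_zT_z$ is additive. By Lemmas 10 and 12 and convexity, it is everywhere within $O(\varepsilon n\ln K)$ of $f$. A constant map is within $2n$ of $f$. This proves the upper bound.

For the lower bound, take the construction of Theorem 1(a) with $k=1$. It has more than $nV$ codewords, so their indicator vectors in $\mathbb R^{nV}$ satisfy a nontrivial linear relation with coefficients $\gamma_c$. Thus $\sum_c\gamma_cg(c)=0$ for every additive $g$, and in particular $\sum_c\gamma_c=0$.

Let $f$ encode $\mathsf r_B$ for $B=\{c:\gamma_c>0\}$. Let $\Phi$ be the weighted sum of the coordinates that belong to marked symbols. It is a linear functional of norm 1, and by (M2),
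$$\sum_c\gamma_c\,\Phi\big(f(c)-g(c)\big)=\frac{\mu n}{2\lambda}\cdot\frac12\sum_c|\gamma_c|.$$
Some $c$ therefore has $\|f(c)-g(c)\|\ge\mu n/(4\lambda)=\Omega(n\min\{1,\varepsilon\ln K\})$. ∎

*Proof of Corollary 4.* Let $m=N|\Gamma|$. Both additive approximations above can be written with every $g_i(b)$ in $[-1,1]^m$. For $\mathbb E_zT_z$, take
$$g_i(b)=\mathbb E[f(z)\mid z_i=b]-(1-1/n)\,\mathbb Ef(z).$$

Run projected on-line gradient descent on these parameters with the unweighted $\ell_1$ loss, and predict the nearest label. For convex losses with subgradients of norm at most $G$ on a convex set of diameter $D$, this algorithm has regret $O(GD\sqrt T)$ (Zinkevich, 2003). Here $G\le\sqrt{nm}$ and $D\le2\sqrt{nVm}$. Also $\lambda\ge1/2$, since adjacent instances have distinct labels. Dividing the regret by $\lambda nT$ gives the upper bound.

For the lower bound, use the construction of Theorem 1(a) with $k=\lfloor\sqrt n\rfloor$, so that $\min\{V,n/k\}\ge\sqrt K$. Choose $B$ uniformly and draw the instances independently from $\mathsf D$. Lemma 6 applies in every round. ∎

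**Remark 13 (product distributions).** If $\mathsf D$ is a product distribution, draw the base point $z$ from $\mathsf D$. For an independent $x\sim\mathsf D$, condition on the unordered pairs $\{x_i,z_i\}$. Then $z$ is uniform in a binary subcube that contains $x$. By Lemma 11, at most $nV$ queries give expected error rate $O(\varepsilon)$. So the logarithm in Theorem 1(a) requires correlations between positions.

## 5. Conclusions and Future Work

In Hamming space, with a polynomial-size vocabulary and polynomially many queries, the distortion at which distribution-free learning fails is $1+\Theta(1/\log\min\{V,n\})$. Well below this threshold, every concept is uniformly close to an additive map, and interpolation around one random string is optimal up to a constant factor. At the threshold, a constant fraction of the label is unpredictable, even with the advice of two experts of which one is always right on the hard distribution.

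Two questions remain for edit distance. The first is whether any matching upper bound holds. Our learner relies on the $\ell_1$ structure of Hamming labels, so the threshold for edit labels could be even closer to 1. The second is whether, for a fixed vocabulary, the factor $\log V$ persists against $2^{\Omega(n)}$ queries, as it does in Hamming space.
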